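# The Limits of Optimality and Stability for Housing Markets on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market on a social network, agents enter by invitation, and an incentive compatible (IC) mechanism must elicit both their preferences and their invitations. Song, Yang and Zhao (AAMAS 2025) weakened stability and Pareto optimality to groups of mutual neighbors, calling the results stable-cc and optimal-cc. Their main theorem says that these notions are attainable together with IC and individual rationality (IR), and that they are the best attainable.

We show that this theorem is false, and we replace it. With at least five agents, two of whom need an invitation, no IC and IR mechanism can even ensure that no two neighbors wish to swap their assigned houses. With one initiator, the impossibility holds on trees for $n\ge 6$ agents, and for improving groups of any fixed size $k\ge2$ for $n\ge 4k-3$. For $n\ge5$, the four properties are compatible if and only if nobody needs an invitation. We also find the exact boundary for stability notions that extend stable-cc by subgraph patterns on at most $n-2$ agents. If someone needs an invitation, such a notion is compatible with IC and IR if and only if all its blocking cycles run along edges of the network.

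## 1 Introduction

In a housing market each agent owns one house, and houses are exchanged without money. Kawasaki et al. [6] placed this market on a social network. A few initiators know about the exchange, and everyone else must be invited by a neighbor. An invitee brings a new house, but she may also take the house her inviter wanted. For this reason Top Trading Cycles (TTC) [11] is not incentive compatible (IC) on networks, and no IC and individually rational (IR) mechanism is Pareto optimal [6, 13].

Song, Yang and Zhao [12] asked how much optimality and stability can be kept. They allowed only complete components, that is, groups of mutual neighbors, to improve on an allocation or to block it. This gives the notions optimal-cc and stable-cc. They showed that the versions for weakly complete components (wcc), in which one connection may be missing, conflict with IC and IR. Their main theorem states that an exponential-time mechanism, Connected Trading Cycles (CTC), is IC, IR, stable-cc and optimal-cc, so that these four properties form the boundary.

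The existence half of that theorem cannot be strengthened, because it is false. CTC can be manipulated on a path of four agents, and no other mechanism can take its place. We instead strengthen the impossibility half. For optimality, we lower it from weakly complete components to a single pair of neighbors. For stability, we lower it until it meets a notion that is attainable. This notion, stability under neighbor cycles (stable-nc), excludes every blocking cycle in which each agent takes a neighbor's house.

We make three contributions, which Table 1 compares with [12].

- **Optimality.** If $n\ge5$ and at least two agents are not initiators, every IC and IR mechanism sometimes leaves two neighbors wishing to swap (Theorem 4.3). For a single initiator, we extend this to linearly many disjoint pairs, to groups of any fixed size $k\ge2$ when $n\ge4k-3$, and to trees when $n\ge6$.
- **Stability.** Suppose some agent is not an initiator. Among the extensions of stable-cc by subgraph patterns on at most $n-2$ agents, we characterize those compatible with IC and IR (Theorem 4.10). A small modification of a known mechanism attains all of them at once. The new part is the converse.
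- **The four properties.** For $n\ge5$, an IC, IR, stable-cc and optimal-cc mechanism exists exactly when every agent is an initiator (Theorem 4.12).

**Table 1.** What can be combined with IC and IR, for one initiator and $n\ge6$.

| Requirement | Song et al. [12] | This paper |
|---|---|---|
| Optimal-wcc | impossible | follows from the next row |
| Optimal-cc | claimed possible | impossible, even on trees |
| No two neighbors wish to swap | implied by that claim | impossible, even on trees |
| Stable-cc | possible, claimed best | extends to stable-nc |
| Stable-cc plus a pattern that is not a neighbor pattern | stable-wcc impossible | impossible for each such pattern on at most $n-2$ agents |

## 2 Related Work

Invitation incentives were introduced for auctions by Li et al. [7]. For housing markets, Kawasaki et al. [6] proved impossibility results for Pareto optimality and for a weakened core, and gave a restricted TTC for trees. Zheng et al. [16] also obtain invitation incentives by restricting TTC. Yang et al. [13] introduced stable-cc, proved that stable-wcc is unattainable, and studied the mechanisms Swap With Neighbors (SWN) and Leave and Share (LS). Song et al. [12], the work closest to ours, added optimal-cc and CTC.

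Zhang and Tang [15] study coalitions along the paths from the root of a tree. Their notion depends on the root, so it lies outside our classification. Other variants include vacant houses [14], two-sided markets [2], and non-obvious manipulability in two-sided markets [5].

Without a network, Ma [8] characterized TTC by IR, strategy-proofness and Pareto optimality. We use the standard device of shortening preference lists, as he does. Ekici [3] weakened Pareto optimality in this characterization to pair efficiency. The axiom in Theorem 4.3 is his pair efficiency, imposed on neighbors only. Ekici and Yenmez [4] characterize TTC through blocking by individuals and pairs. They force long trading cycles with agents who rank their successor first and their predecessor second, and Lemma 4.11 uses lists of a similar form.

## 3 The Model

We use the model of [12]. There is a set $N$ of $n$ agents, and agent $i$ owns house $h_i$. The agents are the vertices of an undirected network $G$. The type of $i$ is $\theta_i=(\succ_i,r_i)$, where $\succ_i$ is a strict preference over all houses and $r_i$ is her neighbor set. She may report any preference and any subset $r_i'\subseteq r_i$. If $j\in r_i\setminus r_i'$, we say that $i$ *withholds* $j$.

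A nonempty set $N_0\subseteq N$ of *initiators* is fixed. An agent is *qualified* if she can be reached from $N_0$ along arcs $i\to j$ with $j\in r_i'$. A profile of reports is *truthful* if the reported neighbor sets are those of an undirected network, so that it is the true profile of some market.

**Definition 3.1.** A *mechanism* assigns the houses bijectively to the agents at every profile of reports. Unqualified agents keep their houses, and their reports do not affect the outcome.

**Definition 3.2 (IR and IC).** A mechanism is *IR* if, at every profile, each agent receives a house that she reports to be at least as good as her own. It is *IC* if, whatever the others report, no agent obtains a better house by deviating from her true type. It is *group IC* if, whatever the others report, no group can deviate so that all its members are weakly better off and one is strictly better off.

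A *complete component* is a set of qualified agents who are pairwise neighbors. It need not be maximal.

**Definition 3.3 (Stable-cc and Optimal-cc).** A mechanism is *stable-cc* if, at every truthful profile, no complete component can redistribute its *endowments* so that all members are weakly better off than under the mechanism and one is strictly better off. It is *optimal-cc* if the same holds with *assigned houses* in place of endowments.

We impose stability and optimality only at truthful profiles and only on qualified agents. Our impossibility results therefore also hold under more demanding readings of these notions.

**Conventions.** We say that $i$ *lists* $(j_1,\dots,j_m)$, and write $i:(j_1,\dots,j_m)$, if
$$h_{j_1}\succ_i\cdots\succ_i h_{j_m}\succ_i h_i$$
and the other houses follow in a fixed order. Agent $i$ *gets* $j$ if she is assigned $h_j$, and she *trades* if she is not assigned $h_i$. Under IR, an agent whose house goes to someone else gets a qualified agent on her list. Agents not named in a construction are attached to one of its initiators and have empty lists, so they never trade.

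At a given profile, $i$ *can secure* $j$ if some report available to her makes her get $j$ while the other reports stay fixed. This does not depend on $\succ_i$. Under IC, an agent who can secure $j$ receives $h_j$ or a better house. Under IR, every agent can secure herself.

Suppose that $i$ withholds $j$ and $j$ becomes unqualified. The outcome is then the same as at the truthful profile on $G-ij$, because the two profiles differ only in the report of $j$. We call this *deleting the edge* $ij$. Whatever $i$ can secure in $G-ij$, she can also secure in $G$.

## 4 The Boundaries

We treat optimality first and stability second. We then combine the two to decide when the four properties of [12] are compatible.

### 4.1 Impossibility Results

**Definition 4.1 (Optimal-$k$).** For $k\ge2$, a mechanism is *optimal-$k$* if, at every truthful profile, no complete component of $k$ agents can pass its assigned houses around a cycle of length $k$ so that every member gains.

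A mechanism is optimal-cc exactly when it is optimal-$k$ for all $k$. Optimal-2 says only that no two neighbors wish to swap. The next lemma shows that under this condition an agent can pass a house that she can secure to a neighbor, in return for the neighbor's house.

**Lemma 4.2.** *Let the mechanism be IC, IR and optimal-2. At a truthful profile, let $i$ and $j$ be qualified neighbors, and let $t$ be the only qualified agent on the list of $j$. If $i$ can secure $t$, in particular if $t=i$, then $i$ can secure $j$.*

*Proof.* Let $i$ report all her neighbors and list $(j,t)$, or $(j)$ if $t=i$. This is again a truthful profile, and by IC she gets $j$ or $t$. If she gets $t$, then $j$ keeps her own house by IR, and both gain by swapping. Hence $i$ gets $j$. ∎

**Theorem 4.3.** *If $n\ge5$ and at least two agents are not initiators, no mechanism is IC, IR and optimal-2. In particular, none is IC, IR and optimal-cc.*

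*Proof.* Suppose there is such a mechanism. Choose $x\in N_0$, two agents $p,q\notin N_0$, and two further agents $a,b$. Let $G$ consist of the triangle $x,a,b$ and the edges $bp$ and $aq$, as in Figure 1. The lists are
$$x:(p,q,a),\qquad a:(x,b),\qquad b:(x,a),\qquad p:(a),\qquad q:(b).$$
We show that $a$ and $b$ both get $x$.

```
          x                          v
         / \                         |
   q -- a - b -- p        c' -- c -- d -- e -- e'
```
**Figure 1.** The networks for Theorem 4.3 (left) and Theorem 4.7 (right).

*Step 1: in $G$, agent $x$ can secure $p$.* Let $x$ list $(p)$ throughout this step. Delete $bp$ and let $b$ list $(a)$. Agent $x$ keeps her house because $p$ is unqualified, and $a$ can secure $b$ by Lemma 4.2. So $a$ gets $b$, and $b$ gets $a$.

Thus $b$ can secure $a$ in $G$. Apply Lemma 4.2 in $G$ with $(i,j,t)=(b,p,a)$ and then with $(b,x,p)$. It follows that $b$ can secure $x$. With her true list $b$ therefore gets $x$, and so $x$ gets $p$.

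*Step 2: in $G-bp$, agent $x$ can secure $q$.* Step 1 did not use the presence of $q$. Repeat it in $G-bp$, exchanging $a$ with $b$ and $p$ with $q$.

*Step 3: at the original profile, $b$ gets $x$.* If $b$ deletes $bp$, then $x$ gets $q$ by Step 2. Hence $q$ gets $b$, and $b$ trades. By IC, $b$ also trades in $G$. In $G$, agent $x$ gets $p$ by Step 1, so $p$ gets $a$. The only remaining entry on the list of $b$ is $x$.

*Step 4: at the original profile, $a$ gets $x$.* Let $a$ delete $aq$ and list $(x)$. By Lemma 4.2, $x$ can secure $a$. Since $q$ is unqualified, $x$ gets $p$ or $a$. If $x$ gets $p$, then $p$ gets $a$. In both cases $a$ trades, so she gets $x$. By IC she also gets $x$ at the original profile.

Steps 3 and 4 contradict each other. ∎

Theorem 4.3 strengthens the impossibility for optimal-wcc [12, Theorem 4.8], at the cost of one more agent. Its proof applies IC only to deviations from truthful profiles, so it holds even if truth-telling need only be a best response to truthful opponents.

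Randomization does not help either. Suppose that IR and optimal-2 hold with probability one, and that the lottery from truth-telling stochastically dominates the lottery from every deviation. Then both proofs above remain valid when each statement about outcomes is read as holding with probability one.

The failure also need not be confined to a few agents.

**Corollary 4.4.** *With a single initiator, every IC and IR mechanism has a truthful profile at which at least $\lfloor n/5\rfloor/7$ disjoint pairs of qualified neighbors wish to swap.*

*Proof.* The proof of Theorem 4.3 uses optimality only through Lemma 4.2, with $(i,j,t)$ equal to
$$(a,b,a),\ (b,p,a),\ (b,x,p),\ (b,a,b),\ (a,q,b),\ (a,x,q),\ (x,a,x). \tag{1}$$
Each use invokes optimality at one specific choice of lists and edges for the five agents. Call these seven choices *states*.

Take $m=\lfloor n/5\rfloor$ copies of the five agents, and join the copies of $x$ in a path that starts at the initiator. Fix the states of all copies but one. By the proof of Theorem 4.3, at least one state of the remaining copy leaves a pair in that copy wishing to swap. If the states are chosen independently and uniformly, the expected number of copies with such a pair is therefore at least $m/7$. Some choice of states reaches this number. ∎

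One might give up on pairs and protect only larger groups. This fails for every group size.

**Theorem 4.5.** *Let $k\ge2$ and $n\ge4k-3$, with a single initiator. No mechanism is IC, IR and optimal-$k$.*

*Proof.* In the market of Theorem 4.3, replace each $j\in\{x,b,p,q\}$ by a block $B_j=\{j^1,\dots,j^{k-1}\}$ with *entry* $j^1$ and *head* $j^{k-1}$. Let $B_a=\{a\}$, with $a$ as both entry and head. Each agent $j^s$ with $s<k-1$ lists $(j^{s+1})$. The head of $B_j$ lists the entries of the blocks on the list of $j$, in the same order.

The network is the union of three complete graphs. Their vertex sets are $B_x\cup B_a\cup B_b$, the set $B_p$ together with the head of $B_b$, and $B_q\cup\{a\}$. The head of $B_x$ is the initiator. Deleting $bp$ now means that the head of $B_b$ withholds all of $B_p$, and similarly for $aq$.

Agent $j^s$ lists only $j^{s+1}$, and nobody else lists $j^{s+1}$. By IR, either all members of a block trade or none does. Say that $i$ gets $j\ne i$ if the head of $B_i$ gets the entry of $B_j$. This defines an allocation for the five original agents. It inherits IR, and it inherits IC for changes of lists and for the two deletions.

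It remains to justify the seven uses of Lemma 4.2 in (1). In each, we must exclude the outcome in which $i$ lists $j$ first, $i$ gets $t$, and $j$ keeps her house. There are two cases.

- If $t=i$, then (1) shows that $a\in\{i,j\}$. So $B_i\cup B_j$ is a complete component of $k$ agents, none of whom trades. All gain from the cycle through both blocks.
- If $t\ne i$, then (1) shows that $j\neq a$. The head of $B_i$ and the block $B_j$ form a complete component of $k$ agents. Let the head of $B_i$ take the house of $j^1$, let each $j^s$ with $s<k-1$ take the house of $j^{s+1}$, and let $j^{k-1}$ take the house assigned to the head of $B_i$. All gain.

Optimal-$k$ excludes both cases, so the proof of Theorem 4.3 gives a contradiction. ∎

Consider any optimality notion that decides whether a group may improve from the shape of the network among its members, and under which extra edges never take this right away. If it admits some group of size $k\ge2$, it implies optimal-$k$. Theorem 4.5 thus rules out every such notion in large enough markets with one initiator.

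The networks above contain triangles, while several earlier positive results concern trees. Trees need a different construction, which rests on the next lemma.

**Lemma 4.6.** *Let $N_0=\{d\}$, and let the mechanism be IC, IR and optimal-2 at the truthful profiles whose qualified agents form a tree. At such a profile, let $v$ and $s$ be distinct neighbors of $d$, where $v$ is a leaf, and let $s'\ne d$ be a leaf adjacent to $s$. Assume that:*

1. *$s$ lists $(v,d)$, and $s$ is the only qualified agent on the list of $v$;*
2. *either $s'$ lists $(d)$, or $s'$ lists $(e)$ for a third neighbor $e$ of $d$ who lists $(d)$.*

*Then $d$ can secure $s'$.*

*Proof.* After deleting $dv$, agent $d$ can secure $s$ by Lemma 4.2. So she can secure $s$ at the given profile, and by Lemma 4.2 she can also secure $v$ there.

From now on let $d$ list $(s',v)$. Let $m\in\{d,e\}$ be the agent listed by $s'$. Delete $ss'$ and let $s$ list $(m)$. By Lemma 4.2, $d$ can secure $m$, then $s$, then $v$. Since $s'$ is unqualified, $d$ gets $v$. Hence $v$ gets $s$, and $s$ gets $m$. With the edge $ss'$ present, $s$ can therefore secure $m$, and by Lemma 4.2 she can secure $s'$.

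Next let $s$ report all her neighbors and list $(v,s')$, so that she gets $v$ or $s'$. Suppose she gets $s'$. Then $s'$ gets $m$, and $h_d$ goes to $s'$ or to $e$. So $d$ trades, and she must get $v$. Now the neighbors $d$ and $s$ wish to swap, which is impossible.

Hence $s$ can secure $v$, and she gets $v$ with her true list $(v,d)$. Against that list, $d$ can secure $v$ but does not get $v$. By IC, $d$ gets $s'$. ∎

**Theorem 4.7.** *Let $n\ge6$, with a single initiator. No IC and IR mechanism is optimal-2 at all truthful profiles whose qualified agents form a tree.*

*Proof.* Suppose there is such a mechanism. Take the tree in Figure 1, with initiator $d$ and edges $dv,dc,de,cc',ee'$. Let $\theta$ be the truthful profile with lists
$$d:(e',c',c),\quad c:(v,d),\quad e:(v,d),\quad c':(e),\quad e':(d),\quad v:(c,e).$$
Let $\theta^*$ be the same profile with $v:(c)$. We show that $v$ gets $c$ at $\theta^*$ but not at $\theta$, which contradicts IC.

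*Step 1: at both profiles, $e$ can secure $d$.* Throughout this step, delete $ee'$ and let $e$ list $(d)$.

First let $v$ list $(c)$. By Lemma 4.6 with $s=c$, agent $d$ can secure $c'$, so she gets $c'$. Then $c'$ gets $e$, and $e$ gets $d$, as required.

Here $c$ can also secure $d$. Indeed, if she deletes $cc'$ and lists $(d)$, then $d$ can secure $c$ by Lemma 4.2 and has no better qualified choice. Since $h_d$ goes to $e$, it follows that $c$ gets $v$, and hence $v$ gets $c$.

Now let $v$ list $(c,e)$. By IC she still gets $c$. Agent $d$ can secure $c$, by deleting $dv$ and applying Lemma 4.2. Since $h_c$ goes to $v$, agent $d$ gets $c'$. Again $c'$ gets $e$, and $e$ gets $d$.

*Step 2: at $\theta$, agent $v$ does not get $c$.* If $d$ deletes $dc$, Lemma 4.6 applies with $s=e$. So $d$ can secure $e'$. At $\theta$ she therefore gets $e'$, and $e'$ gets $d$. By Step 1, $e$ gets $v$. Both houses listed by $c$ are taken, so $c$ keeps her house.

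*Step 3: at $\theta^*$, agent $c$ can secure $d$.* Throughout this step, delete $cc'$ and let $c$ list $(d)$.

Suppose that $d$ can secure $e'$. Let her list $(e',e)$. Then she gets $e'$, and $e'$ gets $d$. Consequently $c$ keeps her house, then so does $v$, and then so does $e$. But if $e$ deletes $ee'$ and lists $(d)$, then $d$ gets $e$ by Lemma 4.2 and IC, so $e$ gets $d$. This contradicts IC.

So $d$ cannot secure $e'$. She can secure $c$ by Lemma 4.2, and $c'$ is unqualified. With her true list she gets $c$, and $c$ gets $d$.

By Steps 1 and 3, each of $c$ and $e$ gets $v$ or $d$ at $\theta^*$. One of them gets $v$. Hence $v$ trades, and she gets $c$. ∎

### 4.2 Stable-nc Is the Boundary

The impossibility of stable-wcc [12, 13] excludes one strengthening of stable-cc. To identify the best notion, we consider a whole class of them.

A *cycle* is a cyclic sequence of distinct qualified agents. It is *executed* if every member gets her successor. It *blocks* an allocation if every member weakly prefers her successor's endowment to her assigned house, and some member strictly prefers it.

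**Definition 4.8 (Patterns).** A *pattern* is a pair $(\Gamma,C)$, where $\Gamma$ is a finite undirected graph and $C$ is a cyclic sequence of some of its vertices, without repetition. A cycle of agents *fits* the pattern if an injective map from the vertices of $\Gamma$ to the qualified agents sends edges to edges and sends $C$ to that cycle. For a family $\mathcal F$ of patterns, a mechanism is *$\mathcal F$-stable* if, at every truthful profile, no cycle that fits a member of $\mathcal F$ blocks the outcome.

A blocking redistribution splits into cycles, one of which blocks. So stable-cc is obtained from the patterns in which $\Gamma$ is complete, and ordinary stability from those in which $\Gamma$ has no edges. Patterns also express blocking by connected groups, by 2-connected groups, by groups that lack at most one edge, and by cycles in which each agent takes a house within a given distance. They do not refer to the identity of the initiators.

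**Definition 4.9 (Stable-nc).** A pattern is a *neighbor pattern* if $C$ has one vertex, or if every two consecutive vertices of $C$ are adjacent in $\Gamma$. A mechanism is *stable under neighbor cycles (stable-nc)* if it is $\mathcal F$-stable for the family of all neighbor patterns.

**Theorem 4.10.** *Let $N_0\ne N$, and let $\mathcal F$ be a family of patterns, each with at most $n-2$ vertices. An IC, IR, stable-cc and $\mathcal F$-stable mechanism exists if and only if every member of $\mathcal F$ is a neighbor pattern.*

We prove necessity under a much weaker requirement. A mechanism *honors* a pattern if, at every truthful profile, it executes each fitting cycle whose members list only their successors.

**Lemma 4.11.** *Let $(\Gamma,C)$ be a pattern that is not a neighbor pattern. If $N_0\ne N$ and $n\ge|V(\Gamma)|+2$, no IC, IR and stable-cc mechanism honors it.*

*Proof.* Suppose that some such mechanism honors it. Let $k=|C|\ge2$ and $\ell=\max\{|V(\Gamma)|-2,1\}$. Choose $x\in N_0$, $y\notin N_0$, and a set $K=\{z_1,\dots,z_\ell\}$ of further agents. Write $z=z_\ell$.

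The members of $K$ are adjacent to each other, to $x$ and to $y$. Agent $y$ has no other neighbors. For $s<\ell$, agent $z_s$ lists $(z_{s+1})$. Note that if $z$ keeps her house, then by IR so does every member of $K$.

*Claim. If $x$ lists $(y,z_1)$ and $z$ lists $(x)$, then $z$ gets $x$.*

Let all members of $K$ withhold $y$. The outcome is that of the truthful profile in which $y$ is isolated. The cycle $(x,z_1,\dots,z_\ell)$ lies in a complete component and gives each member her best available house. By stable-cc it is executed, so $z_1$ trades.

Now let $z_1,\dots,z_\ell$ restore their invitations one at a time, in this order. If $z_s$ trades just before restoring hers, then by IC she trades just after. For $s<\ell$ she then gets $z_{s+1}$, so $z_{s+1}$ trades at that profile. By induction, $z$ trades once all invitations are restored. This proves the Claim.

*Case $k=2$.* The two vertices of $C$ are not adjacent in $\Gamma$. So the cycle $(x,y)$ fits the pattern, with the other vertices mapped into $K$. Let $y$ and $z$ list $(x)$. Then $x$ can secure $y$ by listing $(y)$. With the list $(y,z_1)$ she therefore gets $y$, and $y$ gets $x$. This contradicts the Claim.

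*Case $k\ge3$.* Let $f=z_{\ell-k+3}$, so that the chain $f,\dots,z$ has $k-2$ members. Add an agent $w$ adjacent to all of $K$, and an agent $g$ adjacent to $x$ and $w$. This makes $|V(\Gamma)|+2$ agents. Let
$$w:(g,f),\qquad g:(x,w).$$
The set $K\cup\{x,y\}$ lacks only the edge $xy$, and $K\cup\{y,w\}$ lacks only the edge $yw$. Some two consecutive vertices of $C$ are not adjacent in $\Gamma$. Hence both of the cycles
$$A=(x,y,f,\dots,z)\qquad\text{and}\qquad B=(y,w,f,\dots,z)$$
fit the pattern.

Consider five truthful profiles, each obtained from the previous one by changing one list.

| Profile | $x$ | $y$ | $z$ |
|---|---|---|---|
| 1 | $(y,g)$ | $(w)$ | $(x,y)$ |
| 2 | $(y,g)$ | $(w,f)$ | $(x,y)$ |
| 3 | $(y,g)$ | $(w,f)$ | $(x)$ |
| 4 | $(y,g)$ | $(w)$ | $(x)$ |
| 5 | $(y,z_1)$ | $(w)$ | $(x)$ |

At each of them $g$ trades, since otherwise the neighbors $g$ and $w$ block. So $g$ gets $x$ or $w$, and therefore
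$$\text{if } y \text{ gets } w, \text{ then } z \text{ does not get } x. \tag{2}$$

*Profile 1: $y$ gets $w$.* Suppose instead that $y$ keeps her house. Then the neighbors $x$ and $g$ both weakly prefer exchanging their endowments to the outcome, so by stable-cc they do exchange. Hence $z$ keeps her house, then so does $f$, and then so does $w$.

Let $w$ deviate to the list $(f)$. Now $z$ can secure $y$, because listing $(y)$ causes $B$ to be executed. So $z$ trades under her list $(x,y)$. Each agent after $f$ in the chain is listed only by her predecessor, so $f$ trades too. Members of $K$ before $f$, if there are any, cannot trade, because in that case nobody lists $z_1$. The only other agent who lists $f$ is $w$. So $w$ gets $f$ and has gained, contradicting IC.

*Profile 2.* By IC, $y$ still gets $w$. By (2), $z$ does not get $x$.

*Profile 3.* Agent $z$ does not get $x$, since otherwise she would gain by deviating at Profile 2. So $z$ and $f$ keep their houses.

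However, $y$ can secure $f$. To see this, let $y$ list $(f)$. Then $x$ can secure $y$, because listing $(y)$ causes $A$ to be executed. So $x$ gets $y$ under her list $(y,g)$, and $y$ gets $f$. At Profile 3, agent $y$ thus gets $w$ or $f$. Since $f$ keeps her house, $y$ gets $w$.

*Profile 4.* By IC, $y$ still gets $w$. Only $x$ lists $y$, so $x$ gets $y$.

*Profile 5.* By IC, $x$ still gets $y$, so $y$ gets $w$. By the Claim, $z$ gets $x$. This contradicts (2). ∎

*Proof of Theorem 4.10.* Suppose that the members of a cycle list only their successors. By IR, either the cycle is executed or no member trades, and in the second case the cycle blocks. Hence an IR and $\mathcal F$-stable mechanism honors every member of $\mathcal F$, and necessity follows from Lemma 4.11.

For sufficiency, Theorem 5.2 below gives an IC, IR and stable-nc mechanism. It is $\mathcal F$-stable for every family of neighbor patterns, and in particular it is stable-cc. ∎

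### 4.3 Implications between Properties

As a condition on allocations, stable-nc is strictly stronger than stable-cc. On a ring of four agents who each list only their clockwise neighbor, the allocation without trade is stable-cc and optimal-cc, but the whole ring blocks it.

For IC and IR mechanisms, optimality for pairs forces a trade beyond the boundary of Theorem 4.10. As a result, one agent who needs an invitation is enough to make the four properties incompatible.

**Theorem 4.12.** *Let $n\ge5$. An IC, IR, stable-cc and optimal-cc mechanism exists if and only if $N_0=N$. The same holds with optimal-2 in place of optimal-cc.*

*Proof.* If $N_0=N$, everybody is qualified at every profile, and TTC has all the properties by the facts recalled in Section 5.1.

Let $N_0\ne N$, and suppose that a mechanism is IC, IR, stable-cc and optimal-2. Let $\Gamma$ be the path with edges $xz$ and $zy$, and let $C=(x,y,z)$. This pattern has three vertices and is not a neighbor pattern.

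Take a fitting cycle with lists $x:(y)$, $y:(z)$ and $z:(x)$. By Lemma 4.2, $z$ can secure $y$ and then $x$. So $z$ gets $x$, and the cycle is executed. The mechanism thus honors the pattern, contradicting Lemma 4.11. ∎

## 5 The Mechanisms

We first give a mechanism that reaches the boundary of Section 4.2. We then show where CTC fails.

### 5.1 Swap With Neighbors and Initiators

In TTC, every remaining agent points to the owner of her favorite remaining house. The resulting cycles are executed and removed, and the process repeats. We use two known facts about strict preferences without a network.

- No group can redistribute its endowments so that all members are weakly better off than under TTC and one is strictly better off [10]. In particular, TTC is IR and Pareto optimal.
- No group can misreport its preferences to TTC so that all members are weakly better off and one is strictly better off [1, 9].

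SWN [12, 13] runs TTC with each agent confined to her own and her neighbors' houses, and [12] already remarks that it finds the cycles formed by neighbors. We also let everybody point to the initiators, much as LS lets agents point to the agent who opened the current round. This addition is not needed for stable-nc, but it lets one mechanism cover the positive sides of both Theorem 4.10 and Theorem 4.12.

**Definition 5.1 (Swap With Neighbors and Initiators, SWNI).** For each qualified agent $i$, let $A_i=r_i'\cup N_0\cup\{i\}$. Form her *restricted preference* by moving the houses of agents outside $A_i$ to the bottom of her reported preference, keeping the order otherwise. Run TTC on the qualified agents with their restricted preferences.

**Theorem 5.2.** *For every $n$ and $N_0$, SWNI is IR, group IC and stable-nc, and it runs in $O(n^2)$ time. It coincides with TTC when $N_0=N$.*

*Proof.* Since TTC is IR, each qualified $i$ gets an agent of $A_i$ whose house she ranks at least as high as her own. This proves IR.

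At a truthful profile, consider a blocking cycle in which the successor of each member $i$ lies in $A_i$. Every comparison involved is between houses of agents in $A_i$. The cycle therefore also blocks under the restricted preferences, contradicting the first fact. This proves stable-nc.

For group IC, let a group $S$ report its true types at $\theta$ and deviate at $\theta'$, with the other reports fixed and arbitrary. Let $Q$ and $Q'$ be the two qualified sets. A deviation can only remove invitations, so $Q'\subseteq Q$. Members of $S\setminus Q$ keep their houses at both profiles.

Let $R$ be the profile of restricted preferences on $Q$ at $\theta$. Define $R'$ on $Q$ as follows.

- Agents outside $S$ keep their preferences from $R$.
- Members of $S\cap Q'$ use their restricted preferences at $\theta'$.
- Members of $S\cap(Q\setminus Q')$ rank their own houses first.

Under $R'$, agents of $Q'$ only ever point within $Q'$, so TTC gives them their SWNI houses at $\theta'$. Members of $S\cap(Q\setminus Q')$ keep their houses, as they do at $\theta'$. Thus every $i\in S\cap Q$ receives $\mathrm{TTC}_i(R)$ at $\theta$ and $\mathrm{TTC}_i(R')$ at $\theta'$.

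Both of these houses belong to agents of $r_i\cup N_0\cup\{i\}$, and on such houses $R_i$ agrees with $\succ_i$. A profitable deviation of $S$ would therefore be a profitable deviation of $S\cap Q$ in TTC, contradicting the second fact.

The qualified set and the restricted preferences take $O(n^2)$ time to compute. TTC has at most $n$ rounds, the cycles of a round are found in $O(n)$ time, and each pointer moves down its preference at most $n$ times in total. Finally, if $N_0=N$, then $A_i=N$ for all $i$, so SWNI is TTC. ∎

The proof also excludes blocking cycles in which an agent takes the house of a distant initiator. This does not conflict with Theorem 4.10, because patterns do not distinguish initiators from other agents.

### 5.2 Connected Trading Cycles

We recall the rules of CTC [12, Section 5.3] that are needed on a path, where the route between two agents is unique.

Each agent starts by pointing to the owner of her favorite house. Pointers only move down the preferences, and an agent who points to herself never moves again, which is why CTC is IR. Following the pointers from the unsettled agent closest to the initiators leads to a cycle $C$. Let $T$ be the smallest connected set that contains $C$ and is closed under pointing.

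Every member of $T$ marks the directed edges on her route to her target. Let $S$ consist of the members whose route carries another agent's mark but whose own outgoing edges do not. Then:

- if $S=\emptyset$ and $T=C$, the cycle is executed (step c-ii), and this is the only way in which houses are assigned;
- if $S$ has a member outside $C$, one such member moves her pointer to her next choice (step c-iv);
- if $\emptyset\ne S\subseteq C$, a member of $S$ moves her pointer to her next choice (step c-v).

**Proposition 5.3.** *CTC is not IC, even on a path of four agents.*

*Proof.* Take the path $1-2-3-4$ with $N_0=\{1\}$ and the lists
$$1:(3),\qquad 2:(4,1),\qquad 3:(1,4),\qquad 4:(2).$$

Under truthful reports, $C=\{1,3\}$ and $T=\{1,2,3,4\}$. Agents 1 and 2 both mark $2\to3$, and agents 3 and 4 both mark $3\to2$. Every other directed edge has one mark. So $S=\{1,4\}$, and agent 4 moves her pointer to herself. She therefore keeps $h_4$.

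Agent 3 could now get 1 only in a connected cycle. Such a cycle would contain agent 2, for whom neither $h_4$ nor $h_1$ would be available. So agent 3 keeps her house.

Let agent 3 list $(4)$ instead. Then $C=\{2,4\}$ and $T=\{2,3,4\}$. The only shared edge is $3\to4$, marked by agents 2 and 3. So $S=\{2\}$, and agent 2 moves her pointer to agent 1.

The pointers now form the cycle $(1,3,4,2)$. Its routes are $1\to2\to3$, $3\to4$, $4\to3\to2$ and $2\to1$, and they share no directed edge. The cycle is executed, and agent 3 obtains $h_4\succ_3h_3$. ∎

The proof of IC in [12, Appendix B.3] assumes that the rest of the cycle an agent joins would form whatever she reports. In this example, the report of agent 3 decides whether agent 4 or agent 2 must give up her first choice.

## 6 Conclusion

With at least five agents, two of whom need an invitation, IC and IR are incompatible with optimality even for pairs of neighbors. Stability fares better. Among the pattern notions covered by Theorem 4.10, exactly the cycles that run along edges can be protected, and one quadratic-time mechanism protects all of them.

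We have not determined whether the four properties are compatible for $n\le4$. Nor have we determined whether IC, IR and optimal-cc alone are compatible when exactly one agent needs an invitation. A broader question is to classify the guarantees that may depend on the position of the initiators.
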